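\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\setlist[enumerate,1]{label=\upshape{(\roman*)}}

\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf y}
\newcommand{\p}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathsf T}

\begin{document}

\title[From the Aggregate Count to the Exact Network]{Binary Autoregressive Networks with Memory:\\ From the Aggregate Count to the Exact Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
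This paper asks what can be learned about interacting binary time series when only the total number of successes is recorded. Each success probability depends linearly on its own lag, with a positive coefficient, and additively on a function of the lagged outcomes. We assume that probabilities stay inside $(0,1)$ and that each unit that reacts at all reacts positively to a success of all units. The law of the count then determines the law of the entire vector of probabilities, up to relabeling. With linear interactions it determines every parameter, for every finite network, including the regular networks that share one Poisson limit. We also characterize what survives a rare-events limit. For diffuse nonnegative networks with common memory and bounded weighted degrees, it is exactly the memory coefficient and the weighted counts of rooted trees. Both the recovery of the network and this characterization fail without memory. Consistent minimum distance estimators are given in both regimes.
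\end{abstract}

\maketitle

\section{Introduction}

Many binary panels reach the analyst only as totals. Default data may record how many borrowers failed but not which ones \citep{mori}, and a current measured across a membrane shows only how many ion channels are open \citep{vanegas}. The object of interest is often the network through which the units affect one another. Such a network can be recovered when every unit is observed separately \citep{katselis,depaula}. We ask how much of it is left in the total.

\citet{bm} introduce the generalized autoregressive binary (GAB) process, in which success probabilities follow a GARCH-type recursion. Their results suggest that very little is left. Under a rare-events scaling, the count of successes on a sufficiently dense doubly stochastic network converges to a Poisson autoregression with three parameters, whatever the topology. They map these parameters back to the panel under restrictions such as homogeneity. Second moments point the same way. In the linear model with $N$ units, the mean and all autocovariances of the count are described by at most $2N+2$ numbers, while the model has $N^2+2N$ parameters.

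Our main result is that, for finite $N$, aggregation of the linear model loses nothing except the names of the units. We assume that probabilities stay inside $(0,1)$, that each loads positively on its own lag, and that each nonzero row of the interaction matrix has a positive sum. The law of the scalar count then determines $N$, all intercepts, all relevant memory coefficients, and every entry of the interaction matrix, up to one permutation. No genericity, sparsity, rank, or connectivity condition is needed. In particular, the law of the count is a complete isomorphism invariant of directed graphs. For nonlinear interactions under the corresponding conditions, the count determines the law of the latent $N$-dimensional probability process. It determines the interaction functions themselves if all units react and their memory coefficients are distinct.

The closest result known to us is that of \citet{vanegas}, who recover coupled two-state Markov chains from their sum. Their chains are permutation invariant and have $2N$ parameters, so there is no topology to recover. The disaggregation literature recovers the distribution of autoregressive coefficients from a sum of independent series \citep{leipus}. Identification of functions of Markov chains goes back to \citet{bk}, and general results for hidden Markov models typically hold outside an exceptional set of parameters \citep{amr}. A generic result would not settle our question, because unweighted networks and doubly stochastic networks form null sets.

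The proof uses the feature that separates GAB processes from Markov chains on $\{0,1\}^N$: the lagged probability keeps a record of past outcomes. We first show that the probabilities of runs of the two extreme counts, $0$ and $N$, reveal the distribution of the unordered, normalized latent state. This step adapts the minimal-relation proof of the independence of characters \citep{artin} and the study of shifted poles in rational summation \citep{abramov}. We then read each unit's input history from its state. Finally, a likelihood ratio argument in the spirit of \citet{bd} fixes the labels.

Our second result describes what remains as $N\to\infty$ with rare events. We consider stable nonnegative networks with vanishing individual weights, bounded weighted degrees, non-negligible interaction, and a common memory coefficient. Two sequences of such networks have asymptotically the same count if and only if their memory coefficients and their weighted counts of rooted trees asymptotically agree. For undirected graphs, tree counts describe the graph up to fractional isomorphism \citep{dvorak,dgr}, and \citet{hhl} relate that notion to branching processes whose family tree is observed. The new step here is to recover the law of the family tree from dates alone. The regime differs from the mean-field limit of \citet{khabou}, in which intensities become deterministic.

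Finally, we turn both results into estimators. For fixed $N$, a minimum distance estimator of the linear model converges at a polynomial rate throughout a compact semialgebraic parameter set. It is $\sqrt T$-asymptotically normal at almost every parameter. In the rare-events regime above, the baseline-weighted distribution of Katz--Bonacich centralities is consistently estimable from the count, with no restriction on the relative growth of $N$ and $T$.

Section \ref{sec_setting} sets out the model. Section \ref{sec_id} treats a fixed number of units, and Section \ref{sec_agg} the rare-events limit. Section \ref{sec_est} covers estimation, and Section \ref{sec_concl} concludes. The proofs are collected in the appendices.

\section{Setting}\label{sec_setting}

Let $\y_t\in\{0,1\}^N$. Given the past, its components are independent Bernoulli variables with success probabilities
\begin{equation}\label{eq_model}
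p_{i,t}=\omega_i+\beta_ip_{i,t-1}+f_i(\y_{t-1}),\qquad f_i(\mathbf 0)=0 .
\end{equation}
Only the count $X_t=|\y_t|:=\sum_iy_{i,t}$ is observed. Write
\[
b_i=\frac{\omega_i}{1-\beta_i},\qquad a_i=f_i(\one),
\]
where $\one$ is the vector of ones, and denote a model by $\theta=(N,b,\beta,f)$. Unit $i$ is \emph{passive} if $f_i\equiv0$ and \emph{active} otherwise. A passive unit has stationary probability $b_i$ whatever its $\beta_i$, so we regard two models as equal if they differ only in the $\beta_i$ of passive units. A \emph{relabeling} of a model permutes its units, including the arguments of $f$.

\begin{assumption}\label{ass1}
For every $i$:
\begin{enumerate}
\item $0<\beta_i<1$;
\item $0<\omega_i+f_i(\y)<1-\beta_i$ for all $\y\in\{0,1\}^N$;
\item if $i$ is active, then $a_i>0$.
\end{enumerate}
\end{assumption}

Part (ii) keeps the probabilities away from $0$ and $1$. Part (iii) holds for all nondecreasing $f_i$. It also allows inhibitory links, provided that the net effect on each active unit is positive.

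\subsection{Examples}
\begin{itemize}
\item[] {\bf Example 1:} Linear network. Here $f(\y)=A\y$, and $A_{ij}$ is the effect of unit $j$ on unit $i$. The network GAB$(1,1)$ model of \citet{bm} has $A=\operatorname{diag}(\alpha_i)+\operatorname{diag}(\gamma_i)W$ with $W$ row-stochastic. Their interactive model is the case $W_{ij}=1/N$.
\item[] {\bf Example 2:} Unweighted graph. All units share $\omega,\beta>0$, and $A$ is $\gamma>0$ times the adjacency matrix of a directed graph, with $\omega+\beta+N\gamma<1$.
\item[] {\bf Example 3:} Threshold contagion. The function $f_i$ equals $\gamma_i>0$ if at least $k_i\geq1$ neighbors of $i$ had a success, and $0$ otherwise.
\end{itemize}

\subsection{Stationarity}
The excess probabilities $u_t=\p_t-b$ satisfy $u_{i,t+1}=\beta_iu_{i,t}+f_i(\y_t)$. The box
\[
U_\theta=\prod_{i=1}^N\left[\frac{\min f_i}{1-\beta_i},\,\frac{\max f_i}{1-\beta_i}\right]
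\]
is invariant and supports every stationary solution. On it, all probabilities lie in a compact subset of $(0,1)$. We say that the process starts \emph{at rest} if $u_1=0$. The next statement is of a classical type \citep{df}.

\begin{proposition}\label{prop_stat}
Under Assumption \ref{ass1}, the stationary law exists and is unique. There are $K<\infty$ and $r<1$ such that any two copies started in $U_\theta$ can be coupled with $\PP(\y_s\neq\y_s'\text{ for some }s\geq t)\leq Kr^t$.
\end{proposition}

Unless stated otherwise, all processes are stationary.

\section{Identification}\label{sec_id}

\begin{theorem}\label{th_main}
Let $\theta$ and $\theta'$ satisfy Assumption \ref{ass1}, and suppose that their counts $(X_t)_{t\in\mathbb Z}$ have the same law. Then $N=N'$, and the following hold.
\begin{enumerate}
\item After a relabeling of $\theta'$, the process $(X_t,\p_t)_{t\in\mathbb Z}$ has the same law in both models.
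\item If both models are linear, then $\theta'$ is a relabeling of $\theta$. That is, for some permutation $\phi$,
\[
b'_{\phi(i)}=b_i,\qquad A'_{\phi(i)\phi(j)}=A_{ij}\quad\text{for all }i,j,\qquad \beta'_{\phi(i)}=\beta_i\quad\text{for active }i .
\]
\item If all units of $\theta$ are active and $\beta_1,\ldots,\beta_N$ are distinct, then $\theta'$ is a relabeling of $\theta$, without any linearity assumption.
\end{enumerate}
\end{theorem}

Relabeling does not change the count, so the conclusions of (ii) and (iii) cannot be improved. In (iii), one scalar series identifies all $N(2^N-1)$ free values of the interaction functions.

\begin{corollary}
Fix $\omega,\beta,\gamma$ as in Example 2. Two directed graphs generate counts with the same law if and only if they are isomorphic.
\end{corollary}

The corollary covers regular and cospectral graphs. It depends on the outcomes being binary. If Bernoulli variables are replaced by Poisson variables with the same conditional means, then all $d$-regular graphs on $N$ vertices give exactly the same count, a Poisson autoregression with intensity $\lambda_t=N\omega+\beta\lambda_{t-1}+d\gamma X_{t-1}$.

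\begin{remark}\label{rem_memory}
Memory cannot be dispensed with. Let $\beta_i\equiv0$ and $\omega_i\equiv\omega$, and let $A$ be $\gamma$ times a permutation matrix. Given the past, $X_{t+1}$ is the sum of independent $\mathrm{Bin}(X_t,\omega+\gamma)$ and $\mathrm{Bin}(N-X_t,\omega)$ variables. The count therefore cannot distinguish $N$ isolated self-exciting units from one directed cycle.
\end{remark}

\begin{remark}
In the linear model, $\operatorname{Cov}(\y_{t+k},\y_t)=(\operatorname{diag}(\beta_i)+A)^{k-1}\operatorname{Cov}(\p_{t+1},\y_t)$ for $k\geq1$. The autocovariances of $X$ at positive lags thus obey a linear recursion of order $N$. Together with the mean and variance, they carry at most $2N+2$ numbers. The rest of the information in Theorem \ref{th_main} lies in higher moments.
\end{remark}

\section{Aggregation}\label{sec_agg}

We now let $N$ grow while individual events become rare. Fix constants $\eps\in(0,1/2)$ and $C\geq1$.

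\begin{assumption}\label{ass2}
The model is linear with $A\geq0$, and $\beta_i\equiv\beta\in[\eps,1-\eps]$. With $M=A/(1-\beta)$, for all $i$ and $j$,
\[
b_i\leq \frac CN,\qquad \sum_kM_{ik}\leq1-\eps,\qquad m_j:=\sum_kM_{kj}\leq C,\qquad \sum_kb_km_k\geq\eps .
\]
\end{assumption}

The last inequality keeps the interaction from vanishing. Put $\delta(\theta)=N^{-1}+\max_{i,j}A_{ij}$. A sequence $\theta_n$ is \emph{diffuse} if its terms satisfy Assumptions \ref{ass1} and \ref{ass2} and $\delta(\theta_n)\to0$. The networks need not be doubly stochastic or have a block structure.

For a finite rooted tree $\tau$ with root $o$ and vertex set $V(\tau)$, define the \emph{tree count}
\begin{equation}\label{eq_H}
H_\tau(\theta)=\sum_{i:V(\tau)\to\{1,\ldots,N\}}b_{i(o)}\prod_{v\neq o}M_{i(v),\,i(\mathrm{parent}(v))} .
\end{equation}
A star with $k$ leaves gives $\sum_jb_jm_j^k$. A path with $k$ edges, rooted at an end, gives $\one^{\T}M^kb$.

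To compare counts, enumerate the finite strings of nonnegative integers as $\mathbf k_1,\mathbf k_2,\ldots$. For a stationary law $P$, let $P(\mathbf k)$ be the probability that $X_1,X_2,\ldots$ begins with $\mathbf k$, and set
\[
d(P,P')=\sum_{n\geq1}2^{-n}|P(\mathbf k_n)-P'(\mathbf k_n)| .
\]
This distance metrizes convergence of finite-dimensional distributions. Let $P_\theta$ be the law of the count under $\theta$.

\begin{theorem}\label{th_trees}
Let $\theta_n$ and $\theta_n'$ be diffuse sequences, with memory coefficients $\beta_n$ and $\beta_n'$. Then $d(P_{\theta_n},P_{\theta_n'})\to0$ if and only if $\beta_n-\beta_n'\to0$ and $H_\tau(\theta_n)-H_\tau(\theta_n')\to0$ for every finite rooted tree $\tau$.
\end{theorem}

If all column sums $m_j$ equal $m$, then $H_\tau=m^{|\tau|-1}\sum_jb_j$, where $|\tau|$ is the number of vertices. This is why topology disappears from the limit for the doubly stochastic networks of \citet{bm}. In general, the limit retains infinitely many features of the network.

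The proof compares the count with a Poisson cluster process \citep{ho,kirchner}. At each date, a Poisson$(b_j)$ number of founders of type $j$ appear. Each individual of type $j$ has Poisson$(M_{ij})$ children of type $i$. Each child is born $k\geq1$ periods after its parent with probability $(1-\beta)\beta^{k-1}$. All these variables are independent. Let $\Psi_\theta$ be the law of the process that counts the individuals born at each date.

\begin{proposition}\label{prop_approx}
Under Assumptions \ref{ass1} and \ref{ass2}, the laws of $(X_1,\ldots,X_T)$ under $P_\theta$ and $\Psi_\theta$ are within total variation distance $KT\delta(\theta)$, where $K$ depends only on $\eps$ and $C$. The bound also holds when $\beta=0$.
\end{proposition}

This bound reconciles Theorems \ref{th_main} and \ref{th_trees}. Two non-isomorphic regular networks can share $\Psi_\theta$. Their counts then have different laws, but no test separates them while $T\delta\to0$.

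Memory is again essential, even though the limit keeps less information.

\begin{proposition}\label{prop_counter}
There are two sequences, satisfying all conditions for being diffuse except that $\beta=0$, whose counts have the same limit while some tree count $H_\tau$ has different limits.
\end{proposition}

\section{Estimation}\label{sec_est}

Suppose that $X_1,\ldots,X_T$ are observed. Let $\hat P(\mathbf k)$ be the fraction of windows of the length of $\mathbf k$ that display $\mathbf k$, and $0$ if that length exceeds $T$.

We begin with fixed $N$, which may be taken as known because $\max_{t\leq T}X_t=N$ for all large $T$ almost surely. Let $\Theta^\circ\subset\R^{N^2+2N}$ be the open set of linear models $(b,\beta,A)$ that satisfy Assumption \ref{ass1} with all units active. Let $\Theta\subset\Theta^\circ$ be compact, semialgebraic, and invariant under relabeling. Write $P_L(\theta)$ and $\hat P_L$ for the vectors of probabilities and frequencies of the strings in $\{0,\ldots,N\}^L$, and let
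\[
\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat P_L-P_L(\theta)\|
\]
in the Euclidean norm. In the next theorem, $\hat\theta$ is relabeled to be as close as possible to the true value $\theta_0$.

\begin{theorem}\label{th_est_fixed}
There is $L_0$, depending only on $N$, such that the following hold for each $L\geq L_0$.
\begin{enumerate}
\item $P_L(\theta)$ determines $\theta\in\Theta^\circ$ up to relabeling.
\item There is $c>0$ such that $\hat\theta-\theta_0=O_p(T^{-c})$ for every $\theta_0\in\Theta$.
\item For every $\theta_0$ in the interior of $\Theta$ and outside a closed Lebesgue-null set, the Jacobian $G$ of $P_L$ at $\theta_0$ has full column rank and
\[
\sqrt T(\hat\theta-\theta_0)\xrightarrow[T\to\infty]{d}\mathcal N\big(0,\,(G^{\T}G)^{-1}G^{\T}\Omega G(G^{\T}G)^{-1}\big),
\]
where $\Omega$ is the long-run covariance matrix of the string indicators.
\end{enumerate}
\end{theorem}

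The constants in Theorem \ref{th_est_fixed} depend on $N$ and are not explicit. For large panels we therefore turn to features that survive the limit. One is the Katz--Bonacich centrality $\kappa_j=\sum_{k\geq0}(\one^{\T}M^k)_j$, the expected size of a cluster founded at unit $j$. For a function $\psi$, put
\[
\nu_\theta(\psi)=\sum_jb_j\psi(\kappa_j).
\]
When the baselines $b_j$ are equal, $\nu_\theta$ is proportional to the cross-sectional distribution of centralities.

Let $\tilde\theta$ be a measurably chosen model, of any size, that minimizes $d(\Psi_\theta,\hat P)$ to within $1/T$ among the models satisfying Assumptions \ref{ass1} and \ref{ass2}.

\begin{theorem}\label{th_est_large}
Let the data be generated by a diffuse sequence $\theta_n$, and let $T_n\to\infty$ at any rate. Then
\[
\tilde\beta-\beta_n\xrightarrow{p}0,\qquad H_\tau(\tilde\theta)-H_\tau(\theta_n)\xrightarrow{p}0,\qquad \nu_{\tilde\theta}(\psi)-\nu_{\theta_n}(\psi)\xrightarrow{p}0
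\]
for every finite rooted tree $\tau$ and every bounded Lipschitz function $\psi$.
\end{theorem}

\section{Conclusion}\label{sec_concl}

Under Assumption \ref{ass1}, the aggregate count of a finite linear GAB network determines the network exactly, up to the names of its units. The loss of topology in the Poisson autoregression is thus caused by the passage to the limit and not by summation. For diffuse sequences, the limit retains precisely the memory coefficient and the tree counts. Both conclusions rest on the lagged probability in the recursion.

Some questions remain. We have not determined how the sample size needed for exact recovery grows with $N$, and our estimators come with no computational guarantee. It would also be useful to describe the exceptional set in Theorem \ref{th_est_fixed}(iii), and to extend Theorem \ref{th_trees} to heterogeneous memory.

\appendix

\section{Proofs: Stationarity and Identification}

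\begin{proof}[Proof of Proposition \ref{prop_stat}]
The recursion is a continuous map into $[0,1]^N$, and every such GAB model has a stationary solution \citep[Theorem 1]{bm}.

Drive two copies by the same uniform variables, and let $\bar\beta=\max_i\beta_i$. At each date both outcomes equal $\mathbf 0$ with conditional probability at least some $c_0>0$. After $k$ consecutive agreements, the conditional probability of a disagreement is at most $N\bar\beta^k$. From any pair of states, the waiting time $W$ until the next disagreement therefore satisfies
\[
\PP(W=\infty)\geq c_1:=\prod_{k\geq0}\max\{c_0,1-N\bar\beta^k\}>0,\qquad \PP(W=k+1)\leq N\bar\beta^k .
\]
For small $\eta>0$ this gives $\E[e^{\eta W};W<\infty]\leq1-c_1/2$, uniformly in the states. By the strong Markov property, the date of the last disagreement has a uniformly bounded exponential moment. This proves the bound. After that date $\p_t-\p_t'\to0$, which gives uniqueness.
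\end{proof}

We use the following lemma twice.

\begin{lemma}\label{lem_density}
Let $D$ be an invertible $n\times n$ matrix, and let $V\subset\R^n$ contain $0$. Put $T_vx=Dx+v$ and $S=\operatorname{span}\{D^kv:k\geq0,\,v\in V\}$. If a polynomial vanishes at $x_0$ and at all its images under compositions of the maps $T_v$, then it vanishes on $D^kx_0+S$ for every $k\geq0$.
\end{lemma}

\begin{proof}
Consider the polynomials of degree at most a given bound that vanish on this orbit. Composition with $T_v$ maps this finite-dimensional space injectively into itself, hence onto itself. The space is therefore invariant under the group generated by the $T_v$. That group contains $T_0^jT_vT_0^{-j-1}$, which is translation by $D^jv$. So the polynomial vanishes on $D^kx_0$ plus a lattice spanning $S$, and hence on $D^kx_0+S$.
\end{proof}

A \emph{configuration} is a pair $(\theta,u)$, where $\theta$ satisfies Assumption \ref{ass1} and $u\in U_\theta$. For active $i$, let $h_i=(1-b_i)/a_i$. Assumption \ref{ass1} gives
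\begin{equation}\label{eq_sides}
-b_i/a_i<0,\qquad h_i>1/(1-\beta_i).
\end{equation}
The \emph{signature} of the configuration is the multiset $\{(\beta_i,u_i/a_i,h_i):i\text{ active}\}$. For a binary word $w=w_1\cdots w_n$, let $L(w)>0$ be the probability that $\y_t=w_t\one$ for $t=1,\ldots,n$, starting from $u_1=u$. For the empty word, $L(\emptyset)=1$.

\begin{lemma}\label{lem_sep}
Consider finitely many configurations, indexed by $m$, with functions $L_m$. If $\sum_m\alpha_mL_m(w)=0$ for all binary words $w$, then the $\alpha_m$ sum to zero over the configurations with any given signature.
\end{lemma}

\begin{proof}
Every linear relation is a sum of relations with minimal support. The coefficients of each of these sum to zero, by taking $w=\emptyset$. It therefore suffices to show that all members of a minimal linearly dependent family $(L_m)_{m\in I}$ have the same signature.

\smallskip
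\emph{Step 1: a ring of functions of words.} Let $\mathcal B$ be the set of memory coefficients of active units in the family. The multiplicative group generated by $\mathcal B$ is torsion-free, so it has a basis $\gamma_1,\ldots,\gamma_r$. Consider the unique factorization domain
\[
\mathcal R=\R[s_1^{\pm1},\ldots,s_r^{\pm1}][c_\beta:\beta\in\mathcal B].
\]
For $\beta=\prod_k\gamma_k^{n_k}$ write $s_\beta=\prod_ks_k^{n_k}$. For a letter $e\in\{0,1\}$ define an automorphism $\sigma_e$ of $\mathcal R$, and for a word $v$ of length $n$ define a homomorphism $\mathrm{ev}_v:\mathcal R\to\R$, by
\[
\sigma_es_k=\gamma_ks_k,\quad \sigma_ec_\beta=\beta c_\beta+e,\qquad
\mathrm{ev}_vs_k=\gamma_k^n,\quad \mathrm{ev}_vc_\beta=\sum_{l=1}^n\beta^{n-l}v_l .
\]
Then $\mathrm{ev}_{ve}=\mathrm{ev}_v\circ\sigma_e$.

An element annihilated by every $\mathrm{ev}_v$ is zero. To see this, multiply it by a monomial so that it becomes a polynomial, and apply Lemma \ref{lem_density} with $D=\operatorname{diag}((\gamma_k),(\beta)_{\beta\in\mathcal B})$, $x_0=(\one,\mathbf 0)$, and $V=\{0,(\mathbf 0,\one)\}$. By the Vandermonde determinant, $S=\{0\}\times\R^{\mathcal B}$. The polynomial thus vanishes at $(\gamma_1^n,\ldots,\gamma_r^n,c)$ for all $n\geq0$ and all $c$. Distinct monomials in $s$ give geometric sequences in $n$ with distinct ratios, so all coefficients vanish.

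\smallskip
\emph{Step 2: a functional equation.} For a unit $i$ of configuration $m$, let
\[
P_{m,i}=b_i+a_ic_{\beta_i}+u_is_{\beta_i}
\]
if $i$ is active, and $P_{m,i}=b_i$ otherwise. Then $\mathrm{ev}_vP_{m,i}$ is its success probability after the word $v$. Put $Q_{m,1}=\prod_iP_{m,i}$ and $Q_{m,0}=\prod_i(1-P_{m,i})$. Define $\Lambda_m(w)\in\mathcal R$ by
\[
\Lambda_m(\emptyset)=1,\qquad \Lambda_m(ew)=Q_{m,e}\,\sigma_e\Lambda_m(w).
\]
Induction on the length of $w$ gives $L_m(vw)=L_m(v)\,\mathrm{ev}_v\Lambda_m(w)$.

Since $L_m(v)>0$, the functions $w\mapsto\mathrm{ev}_v\Lambda_m(w)$, $m\in I$, are linearly dependent for every $v$. By Step 1, all $|I|\times|I|$ minors of the array $(\Lambda_m(w))$ vanish in $\mathcal R$. Hence the $\Lambda_m$ are dependent over the fraction field of $\mathcal R$. Each proper subfamily is independent over that field, because one of its maximal minors has a nonzero image under $\mathrm{ev}_\emptyset$. There is therefore a relation
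\[
\sum_{m\in I}\rho_m\Lambda_m(w)=0\quad\text{for all }w,
\]
unique up to a common factor, and every $\rho_m$ is nonzero.

Evaluating this relation at the words $ew$ gives a relation among the $\sigma_e\Lambda_m$ with coefficients $\rho_mQ_{m,e}$. Applying $\sigma_e$ to it gives another, with coefficients $\sigma_e\rho_m$. As $\sigma_e$ is an automorphism, the two are proportional. For any $m,m'\in I$, the ratio $\rho=\rho_m/\rho_{m'}$ thus satisfies
\begin{equation}\label{eq_cocycle}
\frac{\sigma_e\rho}{\rho}=\frac{Q_{m,e}}{Q_{m',e}},\qquad e=0,1 .
\end{equation}

\smallskip
\emph{Step 3: zeros and poles.} The elements $\mathfrak p(\beta,x,h)=c_\beta+xs_\beta-h$, for $\beta\in\mathcal B$ and $x,h\in\R$, are pairwise non-associate primes of $\mathcal R$. Up to nonzero constants,
\[
Q_{m,0}=\prod_{i\text{ active}}\mathfrak p(\beta_i,u_i/a_i,h_i),\qquad
Q_{m,1}=\prod_{i\text{ active}}\mathfrak p(\beta_i,u_i/a_i,-b_i/a_i).
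\]
Fix $\beta$ and $x$, and let $n(h)\in\mathbb Z$ be the exponent of $\mathfrak p(\beta,x,h)$ in $\rho$. This function has finite support. Since $\sigma_e\mathfrak p(\beta,x,\beta h+e)=\beta\,\mathfrak p(\beta,x,h)$, the corresponding exponent in $\sigma_e\rho$ is $n(\beta h+e)$. By \eqref{eq_sides} and \eqref{eq_cocycle},
\[
n(\beta h)=n(h)\quad\text{for }h\leq\frac1{1-\beta},\qquad n(\beta h+1)=n(h)\quad\text{for }h\geq0 .
\]
Iterating the first identity shows that $n(h)=0$ for all nonzero $h\leq1/(1-\beta)$, since otherwise the support would be infinite. Iterating the second shows that $n(h)=0$ for all $h\geq0$ other than $1/(1-\beta)$. These two ranges cover $\R$, so $n\equiv0$.

By \eqref{eq_cocycle}, each prime $\mathfrak p(\beta,x,h)$ has the same exponent in $Q_{m,0}$ and $Q_{m',0}$. This says that the signatures of $m$ and $m'$ agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
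The largest possible count is $N$, so $N=N'$.

\smallskip
\emph{Step 1: starting at rest.} Condition on $X_{-n+1}=\cdots=X_0=0$, an event of positive probability. On this event $|u_{i,1}|\leq\beta_i^n$. The probability of any finite string of future counts is a polynomial in $u_1$. Letting $n\to\infty$ shows that the two counts also have the same law when both models start at rest. From now on they do.

\smallskip
\emph{Step 2: the law of the signature.} Fix counts $k_1,\ldots,k_n$. The probability of observing them, followed by the counts $Nw_1,Nw_2,\ldots$ of a binary word $w$, is
\[
\sum_{\y_1,\ldots,\y_n:\,|\y_t|=k_t}\PP_\theta(\y_1,\ldots,\y_n)\,L_{(\theta,u_{n+1})}(w).
\]
It equals the same expression for $\theta'$. Applying Lemma \ref{lem_sep} to the difference shows that $X_1,\ldots,X_n$ and the signature at date $n+1$ have the same joint law in both models.

\smallskip
\emph{Step 3: reading histories from signatures.} Let $J$ be the set of active units of $\theta$. Put $B=\operatorname{diag}(\beta_i)_{i\in J}$ and $F(z)=(f_i(z)/a_i)_{i\in J}$, and define $F'$ likewise for $\theta'$. Let $\mathcal V$ be the finite set consisting of $0$, $1$, and all values of coordinates of $F$ and $F'$. Let $\Delta$ be the smallest distance between two of its points, and let $\bar\beta$ be the largest memory coefficient in the two models. Choose an integer $g\geq1$ with
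\[
\operatorname{diam}(\mathcal V)\,\frac{\bar\beta^g}{1-\bar\beta^g}<\Delta .
\]
For $0<\beta\leq\bar\beta$, the map $(v_1,\ldots,v_n)\mapsto\sum_k\beta^{g(n-k)}v_k$ is then injective on $\mathcal V^n$. Indeed, the last position at which two strings differ outweighs all earlier ones.

Consider histories of length $gn$ in which $\y_t=\mathbf 0$ unless $g$ divides $t$. This is a condition on the counts alone. Write $z_k=\y_{gk}$. Then $u_{i,gn+1}/a_i=\sum_k\beta_i^{g(n-k)}F_i(z_k)$. Hence the signature at date $gn+1$ determines, by the same rule in both models, the multiset of \emph{records}
\[
\mathcal M_n=\big\{(\beta_i,h_i,F_i(z_1),\ldots,F_i(z_n)):i\text{ active}\big\}.
\]
The conditional probability of the prescribed zero at a date $t$ not divisible by $g$ is
\[
\prod_{i=1}^N(1-b_i)\prod_{i\text{ active}}\Big(1-\frac{u_{i,t}/a_i}{h_i}\Big).
\]
The first product is $\PP(X_1=0)$, which is common to the models. The second is a positive function of $\mathcal M_n$, again the same in both models. We may therefore divide all these factors out of the identity of Step 2.

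What remains are the probabilities of a \emph{sampled model}. For $x\in\R^J$, put $p_i(x)=b_i+a_ix_i$ if $i\in J$ and $p_i(x)=b_i$ otherwise. In the sampled model, $z_k$ has conditionally independent components with success probabilities $p_i(x_k)$, where
\begin{equation}\label{eq_sampled}
x_1=0,\qquad x_{k+1}=B^gx_k+B^{g-1}F(z_k).
\end{equation}
We have shown that $(|z_1|,\ldots,|z_n|,\mathcal M_n)$ has the same law in the sampled versions of $\theta$ and $\theta'$, for every $n$.

\smallskip
\emph{Step 4: fixing the labels.} Let $o_k=(|z_k|,F(z_k))$. By \eqref{eq_sampled}, $x_k$ is a function of $o_1,\ldots,o_{k-1}$. The probability of $(o_1,\ldots,o_n)$ in the sampled model is $\prod_kq(o_k\mid x_k)$, where
\[
q(o\mid x)=\sum_{z:\,(|z|,F(z))=o}\ \prod_{i=1}^Np_i(x)^{z_i}(1-p_i(x))^{1-z_i}
\]
is a polynomial in $x$.

Let $\pi$ range over the relabelings of $\theta'$ whose active set is $J$ and whose memory coefficients on $J$ are those of $\theta$. Let $q^\pi$ be the corresponding polynomials. If a history under $\theta'$ has the counts and the record multiset of $(o_1,\ldots,o_n)$, then at least one such relabeling turns its observations into exactly $(o_1,\ldots,o_n)$. Step 3 therefore gives
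\[
\prod_{k=1}^nq(o_k\mid x_k)\leq\sum_\pi\prod_{k=1}^nq^\pi(o_k\mid x_k).
\]
Under the sampled version of $\theta$, the likelihood ratios
\[
R_n^\pi=\prod_{k=1}^n\frac{q^\pi(o_k\mid x_k)}{q(o_k\mid x_k)}
\]
are nonnegative supermartingales, and $\sum_\pi R_n^\pi\geq1$. Almost surely they all converge to finite limits. Also, almost surely every finite block of vectors occurs infinitely often in $(z_k)$, since all conditional probabilities are bounded below. Fix a path with both properties. For some $\pi$ the limit of $R_n^\pi$ is positive, and so along this path
\begin{equation}\label{eq_merge}
q^\pi(o_k\mid x_k)/q(o_k\mid x_k)\to1 .
\end{equation}

Let $x$ be any state that \eqref{eq_sampled} reaches after finitely many inputs, and let $z\in\{0,1\}^N$. The path contains arbitrarily long runs of $\mathbf 0$ followed by those inputs and then by $z$. Along a subsequence, therefore, $x_k\to x$ and $z_k=z$. By \eqref{eq_merge}, $q^\pi(o\mid x)=q(o\mid x)$ for $o=(|z|,F(z))$. Since $R_n^\pi>0$ on the path, each $q^\pi(\cdot\mid x_k)$ is a probability distribution, and so is the limit $q^\pi(\cdot\mid x)$. Thus $q^\pi(\cdot\mid x)=q(\cdot\mid x)$.

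Replace $\theta'$ by this relabeling and write $q'=q^\pi$. Lemma \ref{lem_density} gives
\begin{equation}\label{eq_q}
q'(\cdot\mid x)=q(\cdot\mid x)\quad\text{for all }x\in S:=\operatorname{span}\{B^{gk-1}F(z):k\geq1,\ z\in\{0,1\}^N\}.
\end{equation}
As $B$ is diagonal with positive entries, $B$ and $B^{-1}$ are polynomials in $B^g$. Hence $S$ is invariant under $B$ and contains every $F(z)$.

\smallskip
\emph{Step 5: proof of (i).} We use the fact that finitely many proper affine subspaces cannot cover a nonempty open subset of a real vector space. By \eqref{eq_q}, the generating functions of $|z|$ agree:
\[
\prod_i\big(1+p_i(x)(\zeta-1)\big)=\prod_i\big(1+p_i'(x)(\zeta-1)\big),\qquad x\in S .
\]
So the multisets $\{p_i(x)\}$ and $\{p_i'(x)\}$ agree for each $x\in S$. By the fact just stated, a single permutation $\phi$ satisfies
\begin{equation}\label{eq_phi}
p'_{\phi(i)}(x)=p_i(x)\quad\text{for all $i$ and all }x\in S .
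\end{equation}
In the original model $\theta$, the vector $\bar x_t=(u_{i,t}/a_i)_{i\in J}$ obeys $\bar x_{t+1}=B\bar x_t+F(\y_t)$ and stays in $S$. Given the past, $(X_t,F(\y_t))$ has law $q(\cdot\mid\bar x_t)$. By \eqref{eq_q} and induction, $(X_t,\bar x_t)_{t\geq1}$ has the same law in both models. By \eqref{eq_phi}, so does $(X_t,\p_t)_{t\geq1}$ after relabeling by $\phi$. Proposition \ref{prop_stat} carries this over to the stationary laws.

\smallskip
\emph{Step 6: proof of (ii).} Here $F(z)=\sum_jz_jW_j$ with $W_j=(A_{ij}/a_i)_{i\in J}$, and likewise for $\theta'$. Take $x\in S$ close to $0$, so that all $p_j(x)$ and $p_j'(x)$ lie in $(0,1)$. Let $r_j$ and $r_j'$ be the corresponding odds. Take the joint generating function of $(|z|,F(z))$ in \eqref{eq_q} and divide by its value at $\zeta=0$. This gives
\[
\prod_j\big(1+\zeta r_je^{\xi^{\T}W_j}\big)=\prod_j\big(1+\zeta r_j'e^{\xi^{\T}W_j'}\big),\qquad \zeta\in\R,\ \xi\in\R^J .
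\]
The multisets $\{\log r_j+\xi^{\T}W_j\}$ and $\{\log r_j'+\xi^{\T}W_j'\}$ thus agree for all $\xi$. Use the covering fact first in $\xi$ and then in $x$. It yields one permutation $\phi$ that satisfies both \eqref{eq_phi} and $W'_{\phi(j)}=W_j$ for all $j$.

At $x=0$, \eqref{eq_phi} gives $b'_{\phi(i)}=b_i$. At $x=B^kW_j=B^kW'_{\phi(j)}\in S$, it gives
\[
(\beta'_{\phi(i)})^kA'_{\phi(i)\phi(j)}=\beta_i^kA_{ij},
\]
where rows of passive units are zero. The cases $k=0$ and $k=1$ prove (ii).

\smallskip
\emph{Step 7: proof of (iii).} The space $S$ contains $B^kF(\one)=(\beta_i^k)_i$ for all $k$, so $S=\R^N$. Since all $a_i$ are nonzero, \eqref{eq_phi} forces $\phi$ to be the identity, $b'=b$, and $a'=a$. The $2^N$ polynomials $\prod_ip_i(x)^{z_i}(1-p_i(x))^{1-z_i}$ are linearly independent on $\R^N$. Therefore \eqref{eq_q} gives $F'(z)=F(z)$ for every $z$, and $f'=f$.
\end{proof}

\section{Proofs: Aggregation}

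In this appendix and the next, $K$ denotes finite constants that depend only on $\eps$ and $C$.

\begin{proof}[Proof of Proposition \ref{prop_approx}]
Start at rest, so that $\p_t=b+\sum_{k=1}^{t-1}\beta^{k-1}A\y_{t-k}$. By induction, $\E p_{i,t}\leq C/(\eps N)$. The matrix $R=\beta I+A$ has row sums at most $r:=1-\eps^2$, and
\[
\p_t-\E\p_t=\sum_{k=1}^{t-1}R^{k-1}A(\y_{t-k}-\p_{t-k}).
\]
The innovations are uncorrelated across units and dates, with variances at most $C/(\eps N)$. The entries of $R^{k-1}A$ are at most $r^{k-1}\delta$, and its row sums are at most $r^{k-1}$. Hence $\E p_{i,t}^2\leq K\delta/N$.

Let $Z_{i,t}(\cdot)$ be independent unit-rate Poisson processes. Realize $y_{i,t}$ as the indicator that $Z_{i,t}(-\log(1-p_{i,t}))\geq1$, and put
\[
Y_{i,t}=Z_{i,t}(\lambda_{i,t}),\qquad \lambda_t=b+\sum_{k=1}^{t-1}\beta^{k-1}AY_{t-k}.
\]
By superposition of Poisson variables, $Y$ has the law of the births, by type, in the cluster process with founders at dates $t\geq1$.

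Given the past, each of $y_{i,t}$ and $Z_{i,t}(p_{i,t})$ dominates the indicator that $Z_{i,t}(p_{i,t})\geq1$. Each exceeds it in mean by $p_{i,t}-1+e^{-p_{i,t}}\leq p_{i,t}^2/2$. Therefore
\[
\E|y_{i,t}-Y_{i,t}|\leq\E p_{i,t}^2+\E|p_{i,t}-\lambda_{i,t}|\leq \frac{K\delta}N+(1-\eps)\max_{j,\,s<t}\E|y_{j,s}-Y_{j,s}| .
\]
Induction bounds the left side by $K\delta/(\eps N)$. Sum over the units and over a window of $T$ dates, and let the window move to infinity. The argument does not use $\beta>0$.
\end{proof}

An \emph{ordering} of a rooted tree lists its vertices so that parents precede their children. Its \emph{degree word} $(d_1,\ldots,d_n)$ records the numbers of children in that order. Let $N_\tau(d_1,\ldots,d_n)$ be the number of orderings of $\tau$ with a given degree word. Trees are taken up to isomorphism.

\begin{lemma}\label{lem_words}
For each $n$, the functions $N_\tau$ with $|\tau|=n$ are linearly independent.
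\end{lemma}

\begin{proof}
The argument resembles proofs of the algebraic independence of integrals in differential algebra \citep{kolchin}. Take the real polynomial ring with one variable $I_\tau$, of weight $|\tau|$, for each rooted tree. For $d\geq0$ define a derivation $\partial_d$ as follows. If the root of $\tau$ has exactly $d$ children, with subtrees $\tau_1,\ldots,\tau_d$, then $\partial_dI_\tau=I_{\tau_1}\cdots I_{\tau_d}$. Otherwise $\partial_dI_\tau=0$. Monomials represent forests, and $\partial_d$ removes a root with $d$ children in all possible ways. Thus
\[
N_\tau(d_1,\ldots,d_n)=\partial_{d_n}\cdots\partial_{d_1}I_\tau .
\]
The lemma follows from $n$ applications of this claim: if $Q$ is homogeneous of weight $n\geq1$ and $\partial_dQ=0$ for all $d$, then $Q=0$.

We prove the claim by induction on $n$. Since $\partial_d$ changes the ordinary degree by $d-1$, we may assume that $Q$ is also homogeneous of some ordinary degree $j$. If $j=1$, the claim holds because $\sum_d\partial_d$ sends distinct variables to distinct monomials.

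Let $j\geq2$ and $Q\neq0$, and let $\tau$ be a largest tree whose variable occurs in $Q$. Then $Q_1=\partial Q/\partial I_\tau$ is nonzero, with weight between $1$ and $n-1$. For each variable $I_{\tau'}$ occurring in $Q$, the polynomial $\partial_dI_{\tau'}$ involves only trees smaller than $\tau$. Hence $\partial_dQ_1=\partial(\partial_dQ)/\partial I_\tau=0$ for all $d$. This contradicts the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_trees}]
Let $\mu_\theta(\tau)$ be the expected number of founders per date whose family tree, with types and dates erased, is $\tau$. The expected number of individuals in generation $k$, per date of founding, is
\begin{equation}\label{eq_gen}
\one^{\T}M^kb\leq C(1-\eps)^k .
\end{equation}
So $\sum_\tau|\tau|\mu_\theta(\tau)\leq C/\eps$. There are finitely many trees of each size. Hence the closure $\mathcal K$ of the set of all pairs $(\beta,\mu_\theta)$ allowed by Assumptions \ref{ass1} and \ref{ass2} is compact in $[\eps,1-\eps]\times\ell^1$. By Fatou's lemma, the bound \eqref{eq_gen} on generation sizes holds throughout $\mathcal K$.

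Delays are independent of types, so $\Psi_\theta$ depends only on $(\beta,\mu_\theta)$. Define $\Psi(\beta,\mu)$ on $\mathcal K$ in the same way: trees arrive with intensity $\mu$, and their edges receive independent geometric delays. We show that both $\Psi$ and $(\beta,(H_\tau)_\tau)$ are continuous and injective on $\mathcal K$.

\smallskip
\emph{Step 1: tree counts.} Let $\mathrm{emb}(\tau,\tau')$ be the number of injections of $\tau$ into $\tau'$ that preserve the root and the parent relation. The formula for factorial moments of Poisson variables gives
\[
H_\tau(\theta)=\sum_{\tau'}\mathrm{emb}(\tau,\tau')\mu_\theta(\tau').
\]
Use the right side to define $H_\tau$ on $\mathcal K$. Each family tree is dominated by a Galton--Watson tree with Poisson$(C)$ offspring, in which every generation size has finite moments of all orders. So $\sum_{\tau'}\mathrm{emb}(\tau,\tau')^2\mu(\tau')$ is bounded on $\mathcal K$, and $H_\tau$ is continuous by uniform integrability.

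Conversely, the Poisson offspring probabilities give
\begin{equation}\label{eq_mu}
\mu_\theta(\tau)=\frac1{|\mathrm{Aut}\,\tau|}\sum_{i:V(\tau)\to\{1,\ldots,N\}}b_{i(o)}\prod_{v\neq o}M_{i(v),\,i(\mathrm{parent}(v))}\prod_ve^{-m_{i(v)}} .
\end{equation}
Let $\tau+k$ be $\tau$ with $k_v$ new leaves attached to each vertex $v$. Expanding the exponentials,
\[
\mu_\theta(\tau)=\frac1{|\mathrm{Aut}\,\tau|}\sum_{k\in\mathbb Z_{\geq0}^{V(\tau)}}H_{\tau+k}(\theta)\prod_v\frac{(-1)^{k_v}}{k_v!}.
\]
Since $H_{\tau'}\leq C^{|\tau'|}$ for every $\tau'$, this identity extends to $\mathcal K$ by dominated convergence. The tree counts therefore determine $\mu$.

\smallskip
\emph{Step 2: continuity of $\Psi$.} Fix a window $\{1,\ldots,n\}$. The clusters founded in $[-L,n]$ form a Poisson process whose finite intensity measure is continuous in $(\beta,\mu)$ in total variation. A sum of $k$ delays has mean at most $k/\eps$. By \eqref{eq_gen} and Markov's inequality, the expected number of births in the window from older clusters is at most
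\[
n\sum_kC(1-\eps)^k\frac{k}{\eps L}.
\]
This tends to zero as $L\to\infty$, uniformly on $\mathcal K$. Continuity follows.

\smallskip
\emph{Step 3: injectivity of $\Psi$.} The vector $(X_t)_{|t|\leq L}$ is compound Poisson. The logarithm of its generating function determines the expected number of clusters with any given nonzero vector of births in $[-L,L]$. Letting $L\to\infty$, we see that $\Psi$ determines the expected number $\ell(g_1,\ldots,g_{n-1})$ of clusters that consist of exactly $n$ births, the first at date $0$, separated by gaps $g_1,\ldots,g_{n-1}\geq1$.

For the tree $\tau_2$ with two vertices, \eqref{eq_mu} and Assumption \ref{ass2} give $\mu(\tau_2)\geq\eps e^{-2C}$ on $\mathcal K$. Since $\ell(g)=\mu(\tau_2)(1-\beta)\beta^{g-1}$, the law $\Psi$ determines $\beta$.

Now consider an ordering with degree word $(d_1,\ldots,d_n)$. The number of edges that span the $k$th gap is $e_k=d_1+\cdots+d_k-(k-1)$. The delays sum to $\sum_ke_kg_k$, and so
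\[
\ell(g_1,\ldots,g_{n-1})=\Big(\frac{1-\beta}\beta\Big)^{n-1}\sum_{d_1,\ldots,d_n}\Big(\sum_{|\tau|=n}\mu(\tau)N_\tau(d_1,\ldots,d_n)\Big)\prod_{k=1}^{n-1}\beta^{e_kg_k}.
\]
The vector $(e_k)$ determines the degree word, because $d_n=0$. As $0<\beta<1$, distinct vectors $(e_k)$ give linearly independent functions of the gaps. Each inner sum is therefore determined by $\Psi$. By Lemma \ref{lem_words}, so is $\mu$.

\smallskip
\emph{Step 4: conclusion.} A continuous injection between metric spaces with compact domain is uniformly continuous and has a uniformly continuous inverse. Consider the following three statements: $d(\Psi_{\theta_n},\Psi_{\theta_n'})\to0$; the distance in $\mathcal K$ between the two sequences tends to zero; the differences of $\beta$ and of every $H_\tau$ tend to zero. By Steps 1--3 they are equivalent. Proposition \ref{prop_approx} allows us to replace $\Psi$ by $P$ in the first.
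\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_counter}]
Take $\beta=0$, $\eps=1/4$, $C=5$, $N=5n$ with $n\geq5$, and $b_i=1/n$. Split the units into five groups $E,G_0,G_1,G_2,D$ of size $n$. Give each $j\in E$ a vector $v(j)=(v_0(j),v_1(j),v_2(j))\in[0,1/4]^3$. Set
\[
A_{ij}=\frac{v_k(j)}n\quad(i\in G_k,\ j\in E),\qquad A_{ij}=\frac k{4n}\quad(i\in D,\ j\in G_k),
\]
and let all other entries be zero. Let the empirical distribution of the $v(j)$ converge to a density $\rho$.

Only clusters founded in $E$ depend on $\rho$. All delays equal one. The limiting joint generating function of the numbers of children and grandchildren of such a founder is
\[
\int\rho(v)\exp\Big(\sum_{k=0}^2v_k(\xi_k-1)\Big)\,dv,\qquad \xi_k=\zeta_1e^{k(\zeta_2-1)/4}.
\]
Let $\chi\neq0$ be smooth with compact support in the open cube, and put
\[
\rho_\pm(v)=64\pm\eta\, e^{v_0+v_1+v_2}\Big(\frac{\partial^2}{\partial v_0\partial v_2}-\frac{\partial^2}{\partial v_1^2}\Big)\chi(v).
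\]
Since $\xi_0\xi_2=\xi_1^2$, integration by parts shows that the perturbation contributes nothing to the generating function. In particular it has integral zero, so $\rho_\pm$ are densities on the cube for small $\eta>0$. By Proposition \ref{prop_approx}, the two counts have the same limit.

The densities differ, because a nonzero differential operator with constant coefficients annihilates no nonzero compactly supported smooth function. Take the tree whose root has $r_l$ children carrying $l$ leaves each, for $l=0,1,2$. The part of its tree count that depends on $\rho$ converges to
\[
\int\rho(v)\prod_{l=0}^2\Big(\sum_{k=0}^2v_k(k/4)^l\Big)^{r_l}dv,
\]
with $0^0=1$. The three linear forms are independent, so these integrals determine all moments of $\rho$. At least one of them differs between $\rho_+$ and $\rho_-$.
\end{proof}

\section{Proofs: Estimation}

\begin{proof}[Proof of Theorem \ref{th_est_fixed}]
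We first show that string probabilities are rational functions of $\theta$ with no poles on $\Theta^\circ$. Let $B=\operatorname{diag}(\beta_i)$. The transition operator $\mathcal Th(u)=\E[h(Bu+A\y_1)\mid u_1=u]$ preserves the space of polynomials of degree at most $n$. Indeed, one expands, uses $y_i^2=y_i$, and replaces $y_i$ by $b_i+u_i$. The matrix of $\mathcal T$ is polynomial in $\theta$.

By Proposition \ref{prop_stat}, $\mathcal T^th$ converges on $U_\theta$ to the stationary mean of $h$. Since $U_\theta$ has nonempty interior, the coefficients converge as well. The stationary mean is therefore the only linear functional $\mathfrak m$ on this space with $\mathfrak m\mathcal T=\mathfrak m$ and $\mathfrak m(1)=1$. This linear system has polynomial coefficients and full column rank on $\Theta^\circ$. By the normal equations, its solution is rational without poles there. Each string probability is the stationary mean of a polynomial in $(\theta,u)$, which proves the assertion.

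(i) Consider the numerators of $P_\theta(\mathbf k)-P_{\theta'}(\mathbf k)$, for all strings $\mathbf k$, as polynomials in $(\theta,\theta')$. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. Let $L_0$ be the greatest length of the corresponding strings. For $L\geq L_0$, $P_L(\theta)=P_L(\theta')$ implies $P_\theta=P_{\theta'}$, and Theorem \ref{th_main}(ii) applies.

(ii) We use the \L ojasiewicz inequality \citep[Corollary 2.6.7]{bcr}. If $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^k\leq c'|\varphi_1|$ for some $k$ and $c'$. On $\Theta\times\Theta$, take $\varphi_1=\|P_L(\theta)-P_L(\theta')\|$, and let $\varphi_2$ be the distance up to relabeling. Then
\[
\|\hat\theta-\theta_0\|^k\leq c'\|P_L(\hat\theta)-P_L(\theta_0)\|\leq2c'\|\hat P_L-P_L(\theta_0)\| .
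\]
By Proposition \ref{prop_stat}, the process is ergodic, and the conditional mean of a centered string indicator $t$ periods ahead is uniformly $O(r^t)$. The martingale approximation of \citet{gordin} gives $\sqrt T(\hat P_L-P_L(\theta_0))\xrightarrow{d}\mathcal N(0,\Omega)$. So (ii) holds with $c=1/(2k)$.

(iii) Near a point of $\Theta^\circ$ where the Jacobian of $P_L$ has its largest rank, the rank is constant. If it were below $N^2+2N$, the constant rank theorem would produce infinite fibers, contradicting (i). Hence $\det(G^{\T}G)$ is a nonzero rational function of $\theta_0$. Its zeros in $\Theta$ form a closed null set. At any other interior point, consistency and the first-order condition give
\[
\sqrt T(\hat\theta-\theta_0)=\big((G^{\T}G)^{-1}G^{\T}+o_p(1)\big)\sqrt T\big(\hat P_L-P_L(\theta_0)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_est_large}]
A measurable choice of $\tilde\theta$ exists, because the search can be restricted to countably many models that are dense in $\mathcal K$.

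Couple two stationary copies that are independent up to date $0$ and use the same uniform variables afterwards. With $R$ and $r$ as in the proof of Proposition \ref{prop_approx}, we have componentwise
\[
\E|\y_t-\y_t'|=\E|\p_t-\p_t'|\leq R^{t-1}\E|\p_1-\p_1'|\leq\frac{2C}{\eps N}\,r^{t-1}\one .
\]
So $\PP(\y_s\neq\y_s'\text{ for some }s\geq t)\leq Kr^t$, uniformly in $N$. The same quantity bounds the covariance between an indicator depending on dates up to $0$ and one depending on dates from $t$ on. Each $\hat P(\mathbf k)$ therefore has variance $O(1/T)$, uniformly in $n$.

Together with Proposition \ref{prop_approx}, this gives $d(\hat P,\Psi_{\theta_n})\xrightarrow{p}0$. Since $\theta_n$ is a candidate in the minimization, $d(\Psi_{\tilde\theta},\Psi_{\theta_n})\xrightarrow{p}0$. The uniform continuity in Step 4 of the proof of Theorem \ref{th_trees} gives the claims for $\beta$ and $H_\tau$.

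For the last claim, let $\kappa_j^{(h)}=\sum_{k\leq h}(\one^{\T}M^k)_j$. By \eqref{eq_gen},
\[
\sum_jb_j\big(\kappa_j-\kappa_j^{(h)}\big)\leq C(1-\eps)^{h+1}/\eps .
\]
Also $\kappa_j^{(h)}\leq(h+1)C^h$. For each integer $l\geq0$, the moment $\sum_jb_j(\kappa_j^{(h)})^l$ is a fixed finite sum of tree counts, over trees made of $l$ paths joined at the root. By the Weierstrass theorem, $\nu_\theta(\psi)$ is thus a limit of finite linear combinations of tree counts, uniformly over all models satisfying Assumptions \ref{ass1} and \ref{ass2}. The claim follows.
\end{proof}

\end{document}
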